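# An exponential barrier to Lipschitz certification in deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether the Lipschitz constant of a typical deep network can be certified efficiently, without an exponential loss in the depth, is a basic question in neural network verification. Existing hardness results for this problem concern networks designed by an adversary. In this work, we answer the question for wide residual ReLU networks with $L$ blocks and branch scale $\alpha\le L^{-1/2}$. The networks start from Gaussian weights and may be trained by any efficient algorithm whose updates are at most of feature-learning size. Suppose that worst-case lattice problems are hard, and that $\alpha L$ and the input dimension are at least a fixed power of the width. We prove that every polynomial-time algorithm that never underestimates the Lipschitz constant overestimates it on these networks by a factor $\exp((\alpha L)^{1-\varepsilon})$, with high probability and for every $\varepsilon>0$. Multiplying layer norms loses only $\exp(O(\alpha L))$, so the exponent is optimal. The proof hides a chaotic map in weights that cannot be distinguished from Gaussian ones.

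## 1 Introduction

An upper bound on the Lipschitz constant of a network limits the effect of every input perturbation at once. Such bounds are therefore a standard tool for certifying robustness and stability. The simplest one multiplies bounds for the individual layers (Szegedy et al., 2014). It deteriorates exponentially as layers are added, even when the network itself remains well behaved. Semidefinite and polynomial relaxations give better values (Fazlyab et al., 2019; Latorre et al., 2020), but they are not known to remove this growth.

Worst-case complexity does not tell us whether a better method exists. A hard instance is wired to encode a combinatorial problem, whereas a typical network starts from random weights. The exponential loss also looks avoidable, since it comes from assuming that all layers stretch the same direction, and random layers do not. This leaves an average-case question open: *can an efficient algorithm certify a nearly correct Lipschitz bound for most deep networks?*

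We give a negative and quantitatively sharp answer for residual networks. Let $L$ be the number of blocks, let $\alpha$ multiply each residual branch, and put $\Gamma=\alpha L$. In the regime specified in Section 3.2, we prove the following.

i) A wide Gaussian residual network has Lipschitz constant $O(1)$. After arbitrary updates of feature-learning size, the constant is at most $\exp(\Gamma^{9/10})$.

ii) Under a standard lattice assumption, every efficient certifier returns at least $\exp(\Gamma^{1-\varepsilon})$, both before and after training. This holds even if it only has to certify a small ball around a given input.

iii) The best approximation factor available in polynomial time consequently lies between $\exp(\Gamma^{1-\varepsilon})$ and $\exp(O(\Gamma))$. At the common scale $\alpha=L^{-1/2}$, a random network is $O(1)$-Lipschitz, yet the bound $\exp(L^{1/2-\varepsilon})$ cannot be certified efficiently.

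## 2 Related works

Computing the Lipschitz constant of a ReLU network is NP-hard (Virmaux and Scaman, 2018), and it is also hard to approximate (Jordan and Dimakis, 2020). Recent work extends worst-case hardness to convex networks (Dewasurendra and Jayawardhana, 2026). Soltanalian (2026) shows that exact verification stays hard when noise is added to an adversarial network, and notes that this does not address typical trained networks. Salman et al. (2019) observe a barrier on trained networks experimentally, for one family of convex relaxations. Our lower bound applies to all polynomial-time certifiers, and the initial weights are exactly Gaussian. We know of no earlier average-case gap for Lipschitz certification that grows with the depth.

The true Lipschitz constant of random feedforward networks is estimated by Geuchen et al. (2025) and Dirksen et al. (2025). For residual networks, Hayou et al. (2021) and Marion et al. (2025) study the stable scale $\alpha=L^{-1/2}$, and Yang et al. (2024) identify the update size that gives feature learning at this scale. These results describe a distribution of networks. They do not give a certificate for an individual network.

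Our proofs use several earlier ideas. Deriving hardness of certification from an undetectable planted distribution follows Bandeira et al. (2020), among others. Goldwasser et al. (2022) use continuous learning with errors to hide a backdoor in random Fourier features, and point out that undetectable backdoors obstruct certification. Bogdanov et al. (2026) hide near-collisions in deep networks. We need the opposite effect, an expansion that compounds over many layers and survives training.

We obtain this expansion from a topological horseshoe (Kennedy and Yorke, 2001). Counting oscillations to study depth is due to Telgarsky (2016), and Chatziafratis et al. (2020) relate it to Lipschitz constants. Treating consecutive residual blocks as one wide layer appears in Chizat (2025). Our sign symmetrization is in the spirit of Wendel (1962) and Hanin and Nica (2020), and it gives a count of activation patterns like that of Hanin and Rolnick (2019).

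## 3 Preliminary

### 3.1 Notations

We write $\sigma(z)=\max(z,0)$, applied entrywise, and $\|\cdot\|$ for the Euclidean or operator norm. The Lipschitz constant of $F$ on a set $A$ is $\mathrm{Lip}(F;A)$, and $A$ is omitted when it is the whole domain. The letters $C,c$ denote positive absolute constants that may change between lines. Limits are taken as the width $m\to\infty$, and "with high probability" means with probability $1-o(1)$. A Gaussian matrix has independent $N(0,1)$ entries.

We use the following standard facts (Vershynin, 2018), together with Bernstein's inequality, Sauer's lemma and the uniform law of large numbers for VC classes.

- An $m\times m$ Gaussian matrix has norm at most $2\sqrt m+t$ with probability at least $1-e^{-t^2/2}$.
- The unit sphere of $\mathbb R^m$ has a $\frac12$-net of size at most $5^m$. The norm of a linear map is at most twice its maximum on this net.

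### 3.2 Residual networks and certifiers

The weights are $\theta=(W_l,V_l)_{l\le L}$, with $W_l,V_l\in\mathbb R^{m\times m}$. We regard the input space $\mathbb R^d$ as a fixed subspace of $\mathbb R^m$ and set

$$B_l(h)=h+\frac{\alpha}{m}V_l\,\sigma(W_lh),\qquad F_\theta=B_L\circ\cdots\circ B_1:\ \mathbb R^d\to\mathbb R^m. \tag{1}$$

A *neuron* is a pair $(w,v)$ formed by a row of $W_l$ and the corresponding column of $V_l$. We call $\theta$ *Gaussian* if all its matrices are independent and Gaussian. We call it *bounded* if they all have norm at most $3\sqrt m$.

Weights $\theta'$ are *$\delta$-close* to $\theta$ if $\|W_l'-W_l\|\le\delta\sqrt m$ and $\|V_l'-V_l\|\le\delta\sqrt m$ for all $l$. Their blocks are denoted by $B_l'$. If $\theta$ is bounded and $\delta\le1$, then

$$\mathrm{Lip}(B_l'-\mathrm{id})\le16\alpha,\qquad \|B_l'(h)-B_l(h)\|\le7\alpha\delta\|h\|. \tag{2}$$

With $\Gamma=\alpha L$, the product bound then reads

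$$\mathrm{Lip}(F_{\theta'})\le P(\theta'):=\prod_{l=1}^L\Big(1+\frac\alpha m\|V_l'\|\|W_l'\|\Big)\le e^{16\Gamma}. \tag{3}$$

The quantities $d,L,\alpha,\delta$ depend on $m$. Throughout, we assume that for some constant $b>0$,

$$L\le m,\qquad \alpha\le L^{-1/2},\qquad \Gamma\ge m^b,\qquad m^b\le d\le m,\qquad \delta\le m^{o(1)}/\Gamma. \tag{4}$$

In particular, $\alpha\le1/\Gamma$, and Gaussian weights are bounded with high probability.

At $\delta=1/\Gamma$, each block may change by order $1/L$, so the features may change by order one. For $\alpha=L^{-1/2}$, this is the update size prescribed by Yang et al. (2024). The case $\delta=0$ is the untrained network.

A *trainer* is a possibly randomized polynomial-time algorithm that maps $\theta$ to weights $\theta'$, using any data fixed independently of $\theta$. A *certifier for $A$* is a polynomial-time algorithm that returns a number $U\ge\mathrm{Lip}(F_{\theta'};A)$ for every $\theta'$. It may also read $\theta$, the data and the whole training history. Algorithms may be nonuniform, and we allow arithmetic with real numbers.

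### 3.3 Continuous learning with errors (CLWE)

A CLWE sample is a pair $(g,\psi)$ with $g\sim N(0,I_n)$. There are two cases.

- In the *null case*, $\psi$ is uniform modulo $2\pi$ and independent of $g$.
- In the *planted case*, $\psi=n\langle g,u\rangle+\nu \bmod 2\pi$. Here $\nu\sim N(0,1)$ is fresh for each sample, and $u$ is a uniform unit vector shared by all samples.

**Assumption 1.** Every polynomial-time algorithm that receives polynomially many samples distinguishes the two cases with advantage $o(1)$ as $n\to\infty$.

We cite the following support for this assumption.

**Theorem (Bruna et al., 2021).** *Let $\beta\in(0,1)$ and $\gamma\ge2\sqrt n$, with $\gamma/\beta$ polynomially bounded. There is a polynomial-time quantum reduction from the worst-case lattice problems GapSVP and SIVP, with a polynomial approximation factor, to decisional CLWE with noise $\beta$ and frequency $\gamma$.*

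In their normalization, our parameters are $\beta=1/\sqrt{2\pi}$ and $\gamma=n/\sqrt{2\pi}$. Gupte et al. (2022) give a classical reduction to CLWE from ordinary learning with errors.

## 4 Lipschitz constant of typical networks

We first bound the quantity that a certifier should approximate. The proof is in Appendix A.

**Theorem 1.** *Let $\theta$ be Gaussian.*

*(a) If $d\le m/(4\log m)$, then $\mathrm{Lip}(F_\theta)\le C$ with high probability.*

*(b) Fix $k=k(m)$ with $0\le k<L$. With high probability, for every $\delta$-close $\theta'$, the map $\Phi=B_L'\circ\cdots\circ B_{k+1}'$ satisfies*

$$e^{-\Gamma^{9/10}}\|h-\tilde h\|\le\|\Phi(h)-\Phi(\tilde h)\|\le e^{\Gamma^{9/10}}\|h-\tilde h\|\qquad\text{for all }h,\tilde h\in\mathbb R^m.$$

Part (b) allows updates chosen by an adversary. Even for these, the logarithm of the true constant is polynomially smaller than $\Gamma$.

## 5 Barrier to efficient certification

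The next theorem shows that an efficient certifier cannot exploit this difference. Proofs for this section are in Appendix C.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1/10)$. Let $x\in\mathbb R^d$ be any unit vector fixed in advance, and let $A\subset\mathbb R^d$ be the ball of radius $m^{-b\varepsilon/40}$ around $x$. For Gaussian $\theta$, every trainer and every certifier for $A$ satisfy*

$$\Pr\Big[\theta'\text{ is }\delta\text{-close to }\theta\ \text{ and }\ U\le\exp(\Gamma^{1-\varepsilon})\Big]\longrightarrow0.$$

A certifier for $\mathbb R^d$ is also a certifier for $A$. Combining the two theorems determines the exponent of the best efficient approximation.

**Corollary 1.** *Suppose that Assumption 1 holds, that $\theta$ is Gaussian, and that the trainer returns $\delta$-close weights with high probability. For every $\varepsilon>0$ and every certifier for $\mathbb R^d$, with high probability,*

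$$\frac{U}{\mathrm{Lip}(F_{\theta'})}\ge\exp(\Gamma^{1-\varepsilon}),\qquad\text{whereas}\qquad\frac{P(\theta')}{\mathrm{Lip}(F_{\theta'})}\le\exp(17\Gamma).$$

For example, let $L$ be a fixed power of $m$ and let $\alpha=L^{-a}$. For $1/2\le a<1$, the optimal loss is $\exp(L^{1-a\pm\varepsilon})$. For $a\ge1$ and $\delta\le1$, Eqs. (2) and (3) show directly that the product bound loses only a constant. Thus random networks are already stable at $a=1/2$, but their stability becomes efficiently certifiable only at $a=1$.

## 6 A hidden horseshoe

Independent branches cancel, so $\ell$ of them move the hidden state by about $\alpha\sqrt\ell$. A small mean shared by the branches instead accumulates in proportion to $\alpha\ell$. We create such a mean near a secret input by correlating some signs in $V_l$ with CLWE phases. It stretches and folds a short segment repeatedly, before the random fluctuations can carry the segment away.

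**Parameters.** Fix $0<\kappa\le b/22$ and put

$$n=\lfloor m^\kappa\rfloor,\qquad \omega=n^2,\qquad \lambda=\sqrt{1+n^{-2}},\qquad c_0=\frac{e^{-1/2}}{2\pi\lambda},$$

$$T=\omega^7,\qquad \Delta=\frac{c_0\alpha T}{\omega},\qquad J=\Big\lceil\frac{400}{\Delta}\Big\rceil,\qquad K=\Big\lfloor\frac{L\omega^{-7}}{JT}\Big\rfloor,\qquad L_0=KJT.$$

We divide the first $L_0$ blocks into $K$ *stages*. Each stage consists of $J$ *windows* of $T$ consecutive blocks. Since $\omega^{11}\le\Gamma\le1/\alpha$, for large $m$ we have

$$\alpha T\le\omega^{-4},\quad \delta\le\omega^{-10},\quad \alpha^2L_0\le\omega^{-7},\quad \alpha\delta L_0\le\omega^{-6},\quad K\ge c\,\Gamma\omega^{-8}. \tag{5}$$

Extend the given unit vector $x$ to an orthonormal family $x,e_1,e_2,q_1,\dots,q_n$ in $\mathbb R^d$, and let $Q=(q_1,\dots,q_n)$. Each stage has a *read index* $i$ and a *write index* $i'$. Odd stages use $(i,i')=(1,2)$, and even stages use $(i,i')=(2,1)$.

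**Construction.** Each neuron of the first $L_0$ blocks uses a fresh sample $(g,\psi)$ and fresh independent vectors $w^0,v^0\sim N(0,I_m)$.

1. Set $w=Qg+(I-QQ^\top)w^0$.
2. Draw a sign $\chi$, independently of $v^0$, with conditional mean
$$\mathbb E[\chi\mid w,\psi]=-\tfrac12\cos\big(\psi+\omega\langle w,x\rangle\big)\Big(\tfrac34-\cos\langle w,e_i\rangle\Big).$$
3. Obtain $v$ from $v^0$ by replacing its $e_{i'}$-coordinate with $\chi\,|\langle v^0,e_{i'}\rangle|$.

The remaining blocks are drawn as independent Gaussians. The construction never uses the secret $u$.

**Theorem 3.** *In the null case, the resulting $\theta$ is exactly Gaussian. In the planted case, with high probability, every $\delta$-close $\theta'$ satisfies*

$$\mathrm{Lip}\big(F_{\theta'};\{x'\in\mathbb R^d:\|x'-x\|\le2/n\}\big)\ge2^Ke^{-\Gamma^{9/10}}.$$

This theorem is unconditional and is proved in Appendix B. It covers all $\delta$-close weights simultaneously, so no analysis of a particular optimizer is needed.

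## 7 Discussion

In this work, we have shown that the exponential loss in Lipschitz certification is unavoidable for typical residual networks, unless lattice problems are easy. No efficient method can reduce the logarithm of the product bound by a fixed power of $\Gamma$.

The obstruction comes from the random initial branches. If $V_l$ starts at zero, as in Fixup (Zhang et al., 2019), every $\delta$-close network has $P(\theta')\le e^{4\delta\Gamma}$ with high probability. This is constant at the feature-learning scale $\delta=O(1/\Gamma)$. The same training budget therefore permits certification from one initialization and rules it out from the other.

Our results are asymptotic, and the constants in the proofs are large. They concern the residual feature map with a fixed input embedding. We do not treat trained embeddings or readouts, normalization layers, or updates much larger than $1/\Gamma$. The corresponding question for networks without skip connections also remains open.

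## References

- A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
- A. Bogdanov, A. Rosen, N. Vafa. Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532, 2026.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.
- V. Chatziafratis, S. G. Nagarajan, I. Panageas. Better depth-width trade-offs for neural networks through the lens of dynamical systems. ICML, 2020.
- L. Chizat. The hidden width of deep ResNets. Preprint, 2025.
- P. Dewasurendra, S. Jayawardhana. Convex networks remain hard to certify. arXiv:2608.16150, 2026.
- S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Near-optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. Preprint, 2025.
- M. Fazlyab, A. Robey, H. Hassani, M. Morari, G. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. NeurIPS, 2019.
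- P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. Information and Inference, 2025.
- S. Goldwasser, M. Kim, V. Vaikuntanathan, O. Zamir. Planting undetectable backdoors in machine learning models. FOCS, 2022.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.
- B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
- B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
- S. Hayou et al. Stable ResNet. AISTATS, 2021.
- M. Jordan, A. Dimakis. Exactly computing the local Lipschitz constant of ReLU networks. NeurIPS, 2020.
- J. Kennedy, J. Yorke. Topological horseshoes. Trans. AMS, 2001.
- F. Latorre, P. Rolland, V. Cevher. Lipschitz constant estimation of neural networks via sparse polynomial optimization. ICLR, 2020.
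- P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. JMLR, 2025.
- H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS, 2019.
- M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375, 2026.
- C. Szegedy et al. Intriguing properties of neural networks. ICLR, 2014.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- A. Virmaux, K. Scaman. Lipschitz regularity of deep neural networks: analysis and efficient estimation. NeurIPS, 2018.
- J. Wendel. A problem in geometric probability. Math. Scand., 1962.
- G. Yang, D. Yu, C. Zhu, S. Hayou. Tensor Programs VI: feature learning in infinite-depth neural networks. ICLR, 2024.
- H. Zhang, Y. Dauphin, T. Ma. Fixup initialization: residual learning without normalization. ICLR, 2019.

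# Appendix

## A Lipschitz constant of typical networks

We begin with two lemmas for a slightly more general system, which is needed again in Appendix B. Let $\Pi$ be a fixed orthogonal projection, let the weights be Gaussian, and let $\ell\le m$. Consider

$$y_l=y_{l-1}+\frac\alpha m\Pi V_l\,\sigma\big(W_l(y_{l-1}+s_{l-1})\big),\qquad 1\le l\le\ell. \tag{6}$$

The input $\xi=(y_0,s_0,\dots,s_{\ell-1})$ ranges over a fixed linear space $\mathcal X$. We assume that $\mathcal X$ contains a vector with $y_0\ne0$ and all $s_l=0$.

A *mask* is a sequence $D=(D_l)$ of diagonal $0/1$ matrices. Replacing $\sigma$ by $D_l$ in Eq. (6) gives vectors $y_l^D$ and preactivations $z^D_{l,j}$ that are linear in $\xi$. The *cone* of $D$ is

$$\{\xi\in\mathcal X:\ (2(D_l)_{jj}-1)\,z^D_{l,j}(\xi)>0\text{ for all }l,j\}.$$

We call $D$ *realized* if its cone is nonempty. On the closure of this cone, $y_l=y_l^D$.

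Almost surely, no form $z^D_{l,j}$ vanishes identically. Indeed, all matrices $I+\frac\alpha m\Pi V_lD_lW_l$ are almost surely invertible, and the rows of $W_l$ are independent of the earlier blocks. Hence the closures of the realized cones cover $\mathcal X$.

**Lemma 1.** *Fix a mask $D$, a number $t\in(0,1]$, and an input with $\|y_0\|\le1$ and all $\|s_l\|\le2$. Then*

$$\Pr\Big[\text{the weights are bounded and }\max_l\|y_l^D-y_0\|>t\Big]\le5^m\exp\Big(-\frac{t^2m}{1152\,\alpha^2\ell}\Big).$$

*Proof.* Let $X_l=y_l^D-y_{l-1}^D$ if $\|W_l\|\le3\sqrt m$ and $\|y_{l-1}^D\|\le2$, and let $X_l=0$ otherwise. Given $W_l$ and the earlier blocks, $X_l$ is a centered Gaussian vector with covariance at most $(144\alpha^2/m)I$.

On the event in the statement, take the first $l$ with $\|y_l^D-y_0\|>t$. Then $y_l^D-y_0=X_1+\dots+X_l$, so this sum has inner product greater than $t/2$ with some vector of a $\frac12$-net. For each vector of the net, the maximal inequality for sub-Gaussian martingales bounds the probability by

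$$\exp\Big(-\frac{(t/2)^2}{2\cdot144\,\alpha^2\ell/m}\Big).$$

A union bound completes the proof. ∎

**Lemma 2.** *For each mask $D$, let $E_D$ be an event determined by the matrices $V_lD_lW_l$ and the norms $\|W_l\|,\|V_l\|$. Then*

$$\Pr[E_D\text{ holds for some realized }D]\le(m^2+1)^{\dim\mathcal X}\max_D\Pr[E_D].$$

*Proof.* Fix $D$, and put $N=m\ell\le m^2$. Replacing a neuron $(w,v)$ by $(-w,-v)$ preserves the law of the weights, the event $E_D$, and all vectors $y_l^D$. It negates the form $z^D_{l,j}$ of this neuron and leaves all other forms unchanged.

On $\mathcal X$, any $N$ linear forms take at most $R=(N+1)^{\dim\mathcal X}$ strict sign patterns. For fixed weights, at most $R$ of the $2^N$ ways to flip neurons therefore make $D$ realized. Averaging over the flips gives

$$\Pr[D\text{ is realized and }E_D]\le R\,2^{-N}\Pr[E_D].$$

Now sum over the $2^N$ masks. ∎

**Proof of Theorem 1(a).** Take $\Pi=I$, $s_l=0$ and $\mathcal X=\mathbb R^d$. Since $\alpha^2L\le1$ and $\alpha\to0$, the blocks can be divided into at most $8000$ segments of length at most $1/(4000\alpha^2)$.

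Fix a mask and a unit input. Apply Lemma 1 with $t=1$ to each segment, conditionally on the earlier blocks and after rescaling. The probability that the weights are bounded and the norm more than doubles in a given segment is at most $e^{-m}$.

Let $E_D$ be the event that the weights are bounded and the linear map $y_0\mapsto y_L^D$ has norm greater than $2^{8001}$. A net in $\mathbb R^d$ gives $\Pr[E_D]\le C5^de^{-m}$. By Lemma 2, some realized mask satisfies $E_D$ with probability at most

$$C\big(5(m^2+1)\big)^de^{-m}\le Ce^{-m/4}.$$

The Lipschitz constant of a continuous piecewise linear map is at most the largest norm of its pieces, so (a) follows. ∎

**Proof of Theorem 1(b).** Put $\zeta=\Gamma^{-1/4}$, $M=\lceil\zeta^{-2}\rceil$, $N=Mm$ and $\tau=\alpha M$. For large $m$, we have $\tau\le2\zeta^2$ and $\delta\le\zeta^2$. Consider a group of $M$ consecutive blocks, and stack its matrices as $\mathbf W\in\mathbb R^{N\times m}$ and $\mathbf V\in\mathbb R^{m\times N}$.

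*Step 1: few masks can occur.* For a unit vector $h$, the slab $\{w:|\langle w,h\rangle|\le\zeta\}$ has Gaussian measure at most $\zeta$. These slabs form a class of VC dimension $O(m)$. By the uniform law of large numbers and bounded differences, with probability at least $1-e^{-m}$ every such slab contains at most $(\zeta+C/\sqrt M)N\le C\zeta N$ rows of $\mathbf W$.

Suppose that this holds and that the weights are bounded. Feed a unit vector $h$ to the group with any $\delta$-close weights. By Eq. (2), all intermediate states are within $C\tau$ of $h$. The stacked preactivations therefore differ from $\mathbf Wh$ by a vector of norm at most $C\zeta^2\sqrt N$. At most $C\zeta^2N$ entries of this vector exceed $\zeta$ in absolute value. Hence the mask of positive preactivations differs from $\mathbf 1[\mathbf Wh>0]$ in at most $C_1\zeta N$ places, for an absolute constant $C_1$.

Let $\mathcal D$ contain all masks within this Hamming distance of some $\mathbf 1[\mathbf Wh>0]$. This set depends only on $\mathbf W$. By Sauer's lemma,

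$$\log|\mathcal D|\le m\log(eM)+CN\zeta\log(1/\zeta)\le CN\zeta\log(1/\zeta).$$

*Step 2: the branches cancel for every such mask.* Condition on $\mathbf W$, with $\|\mathbf W\|\le3\sqrt N$. For $D\in\mathcal D$, write $D\mathbf W=OR$, where $O$ has $m$ orthonormal columns and $\|R\|\le3\sqrt N$. The matrix $\mathbf VO$ is an $m\times m$ Gaussian matrix. Apply its norm bound with $t^2=2\log|\mathcal D|+2m$. With probability at least $1-e^{-m}$,

$$\max_{D\in\mathcal D}\|\mathbf VD\mathbf W\|\le CN\sqrt{\zeta\log(1/\zeta)}.$$

*Step 3: composition.* By Step 1 and homogeneity, every linear piece of the perturbed group has the form

$$\prod_l\Big(I+\frac\alpha mV_l'D_lW_l'\Big)=I+\frac\tau N\mathbf VD\mathbf W+O(\tau\delta+\tau^2),\qquad D\in\mathcal D.$$

The group thus differs from the identity by a map with Lipschitz constant at most $\eta=C\tau\sqrt{\zeta\log(1/\zeta)}$. It multiplies every distance by a factor in $[1-\eta,1+\eta]$.

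Divide the blocks after $k$ into at most $L/M$ groups and fewer than $M$ remaining blocks. Take a union bound over the groups, and apply Eq. (2) to the remainder. The logarithm of the total distortion is at most

$$2\eta L/M+32\tau\le C\,\Gamma^{7/8}\sqrt{\log\Gamma}\le\Gamma^{9/10}$$

for large $m$. ∎

## B A hidden horseshoe

Lemmas 3–6 concern the planted case, and we condition on $u$. Put

$$p=x+Qu/n,\qquad \|p\|=\lambda.$$

Since $\omega=n^2$, the phase in the construction is

$$\psi+\omega\langle w,x\rangle=\omega\langle w,p\rangle+\nu\pmod{2\pi}. \tag{7}$$

We identify the plane $\mathrm{span}(e_1,e_2)$ with $\mathbb R^2$. Let $\Pi$ project onto its orthogonal complement, so that $\Pi p=p$.

Let $V_l^0$ be the matrix with columns $v^0$. The matrices $W_l,V_l^0$ are independent and Gaussian, and $\Pi V_l=\Pi V_l^0$. Only signs along one direction are changed, so

$$\|V_l\|^2\le\|V_l^0\|^2+\|(V_l^0)^\top e_{i'}\|^2\le2\|V_l^0\|^2.$$

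With high probability, all $\|V_l^0\|\le2.1\sqrt m$. The planted weights are therefore bounded with high probability, and Eq. (2) applies to them.

For $S=(S^1,S^2)\in\mathbb R^2$ and $Z\sim N(0,I_2)$, define

$$G_i(S)=\mathbb E\Big[\big(\tfrac34-\cos Z_i\big)\cos\langle Z,S\rangle\Big]=e^{-\|S\|^2/2}\Big(\tfrac34-e^{-1/2}\cosh S^i\Big). \tag{8}$$

The first expression shows that $|G_i|\le7/4$ and that $G_i$ is $2$-Lipschitz. We first identify $G_i$ as the mean effect of a neuron.

**Lemma 3.** *For a neuron with read index $i$,*

$$\mathbb E\big[(I-\Pi)v\,\sigma(\langle w,h\rangle)\big]=\mu_i(h)\,e_{i'},$$

*where $\mu_i$ is $1$-Lipschitz. Uniformly over $\|S\|\le800$,*

$$\mu_i(p+S/\omega)=c_0\,\omega^{-2}G_i(S)+O(\omega^{-3}).$$

*Proof.* The $e_i$-coordinate of $v$ is centered and independent of $w$, so the expectation is parallel to $e_{i'}$. The Lipschitz bound follows from the Cauchy–Schwarz inequality.

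Let $Y=\langle w,p\rangle$ and $Z=(\langle w,e_1\rangle,\langle w,e_2\rangle)$. These are independent, and $Y$ has the $N(0,\lambda^2)$ density, which we denote by $\varphi$. Using Eq. (7) and averaging over $\nu$ and $v^0$ gives

$$\mu_i(p+S/\omega)=-\frac12\sqrt{\frac2\pi}\,e^{-1/2}\;\mathbb E\Big[\big(\tfrac34-\cos Z_i\big)\,H\big(\langle Z,S\rangle/\omega\big)\Big], \tag{9}$$

where

$$H(a)=\int_{-a}^\infty f(y)\cos(\omega y)\,dy,\qquad f(y)=(y+a)\varphi(y).$$

We have $f(-a)=0$ and $f'(-a)=\varphi(a)$. Two integrations by parts yield

$$H(a)=-\frac{\varphi(a)\cos(\omega a)}{\omega^2}-\frac1{\omega^2}\int_{-a}^\infty f''(y)\cos(\omega y)\,dy.$$

A third bounds the last integral by $(|f''(-a)|+\|f'''\|_{L^1})/\omega\le C(1+|a|)/\omega$. Also, $|\varphi(a)-\varphi(0)|\le C|a|$. Therefore

$$H\big(\langle Z,S\rangle/\omega\big)=-\frac{\varphi(0)\cos\langle Z,S\rangle}{\omega^2}+O\Big(\frac{1+\|Z\|\|S\|}{\omega^3}\Big).$$

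Substituting this into Eq. (9), with $\varphi(0)=1/(\lambda\sqrt{2\pi})$, proves the claim. ∎

**Lemma 4.** *With high probability, for every window, with read index $i$, and every $\|h\|\le2$,*

$$\Big\|\frac1{Tm}\sum_{l\in\text{window}}(I-\Pi)V_l\,\sigma(W_lh)-\mu_i(h)\,e_{i'}\Big\|\le\omega^{-3}.$$

*Proof.* For fixed $h$, each of the two coordinates is an average of $Tm$ independent variables. Each variable is bounded in absolute value by the absolute product of two centered Gaussians with variances at most $1$ and $4$. By Bernstein's inequality, a deviation greater than $\omega^{-3}/4$ has probability at most $2e^{-cTm\omega^{-6}}=2e^{-c\omega m}$.

For bounded weights, the expression inside the norm is $10$-Lipschitz in $h$. The ball has an $(\omega^{-3}/20)$-net of size at most $(C\omega^3)^m$. A union bound over this net and all windows finishes the proof. ∎

Now take any $\delta$-close $\theta'$ and any input $h_0$ with $\Pi h_0=p$. Write

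$$h_l=B_l'(h_{l-1}),\qquad y_l=\Pi h_l,\qquad s_l=(I-\Pi)h_l,\qquad S_l=\omega s_l.$$

The next lemma shows that $y_l$ stays near $p$, however the planar component moves within a bounded region.

**Lemma 5.** *With high probability, the following holds for all such $\theta'$ and $h_0$, and all $l\le L_0$. If $\|S_j\|\le800$ for all $j<l$, then $\|y_l-p\|\le\omega^{-3}$.*

*Proof.* First let $s=(s_j)$ be an arbitrary sequence in the plane. On the range of $\Pi$, define

$$\Psi_j^s(y)=y+\frac\alpha m\Pi V_j^0\,\sigma\big(W_j(y+s_{j-1})\big),\qquad \Psi^s_{l,k}=\Psi_l^s\circ\cdots\circ\Psi_{k+1}^s.$$

For fixed $k<l\le L_0$, this is the system (6), with Gaussian weights and $\dim\mathcal X\le m+2L_0\le3m$. For a mask $D$, write its linear displacement as $M_Dy+N_Ds$.

Put $t=\omega^{-3}/10$. By Eq. (5), the bound in Lemma 1 is at most $5^me^{-c\omega m}$. Apply that lemma to two finite families of inputs:

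- $s=0$, with $y$ in a $\frac12$-net of the unit sphere of the range of $\Pi$;
- $y=0$, with every $s_j$ a vertex of $[-1,1]^2$.

These families have at most $5^m+4^m$ members in total. Next apply Lemma 2, and take a union bound over $k,l$. Apart from unbounded weights, the failure probability is at most $\exp(Cm\log m-c\omega m)=o(1)$. By linearity and convexity, every realized mask then satisfies

$$\|M_D\|\le2t,\qquad \|N_Ds\|\le t\quad\text{whenever all }s_j\in[-1,1]^2.$$

The closed realized cones cover $\mathcal X$. Hence, for every such sequence $s$,

$$\mathrm{Lip}(\Psi^s_{l,k})\le2,\qquad \|\Psi^s_{l,0}(p)-p\|\le5t=\omega^{-3}/2. \tag{10}$$

We now prove the statement by induction on $l$. Take $s_j$ from the trajectory for $j<l$, so that $s_j\in[-1,1]^2$. The induction hypothesis gives $\|h_j\|\le2$ for $j<l$. Since $\Pi B_k(h_{k-1})=\Psi_k^s(y_{k-1})$, Eq. (2) yields

$$\|y_k-\Psi_k^s(y_{k-1})\|\le14\alpha\delta\qquad(1\le k\le l).$$

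With $\Psi^s_{l,l}=\mathrm{id}$, we have the telescoping identity

$$y_l-\Psi^s_{l,0}(p)=\sum_{k=1}^l\Big[\Psi^s_{l,k}(y_k)-\Psi^s_{l,k}\big(\Psi_k^s(y_{k-1})\big)\Big].$$

By Eqs. (5) and (10), it follows that $\|y_l-p\|\le28\alpha\delta L_0+\omega^{-3}/2\le\omega^{-3}$. ∎

**Lemma 6.** *Suppose that the weights are bounded, that the events of Lemmas 4 and 5 hold, and that $m$ is large. Consider a trajectory with $\|S_j\|\le800$ up to the start of a stage with read index $i$. Suppose that it enters the stage with $|S^i|\le1$ and $|S^{i'}|\le2$. Then $\|S_j\|\le800$ throughout the stage. At the end of the stage:*

1. *$|S^i|\le2$;*
2. *$S^{i'}>1$ if the trajectory entered with $S^i=0$;*
3. *$S^{i'}<-1$ if it entered with $S^i=\pm1$.*

*Proof.* We compare the trajectory with the solution of

$$\dot S=G_i(S)\,e_{i'} \tag{11}$$

from the same initial point, over time $J\Delta\in[400,401]$. This solution has constant $S^i$, and its norm stays below $710$.

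By Eq. (8), the sign of the velocity depends only on $S^i$. While $|S^{i'}|\le2$, the velocity exceeds $0.01$ if $S^i=0$, and it is below $-0.01$ if $S^i=\pm1$. The solution therefore ends with $S^{i'}\ge2$ in the first case and with $S^{i'}\le-2$ in the second.

Consider a window that starts at a state $h$ whose rescaled planar component satisfies $\|S\|\le799$. Suppose that all earlier components have norm at most $800$. Lemma 5 gives $\|h-p-S/\omega\|\le\omega^{-3}$. By Eq. (2), all states in the window are within $C\alpha T\le C\omega^{-4}$ of $h$. Their rescaled planar components thus have norm at most $800$.

In every branch of the window, replace $\theta'$ by $\theta$ and replace the input by $h$. This changes the total displacement by $O(\alpha T(\delta+\alpha T))$. Lemmas 3 and 4 then show that the change in $S$ over the window is

$$\omega\,\alpha T\Big(c_0\omega^{-2}G_i(S)\,e_{i'}+O(\omega^{-3})\Big)=\Delta\Big(G_i(S)\,e_{i'}+O(\omega^{-1})\Big).$$

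This is an Euler step for Eq. (11), with error $O(\Delta/\omega)$. Let $r_j$ be the distance from the exact solution after $j$ windows. Since $G_i$ is bounded and $2$-Lipschitz,

$$r_{j+1}\le(1+2\Delta)r_j+C\Delta(\Delta+\omega^{-1}),\qquad r_0=0.$$

As $J\Delta\le401$, induction gives $r_j\le C(\Delta+\omega^{-1})=o(1)$ for all $j\le J$. It also verifies the condition $\|S\|\le799$ at the start of each window. The three conclusions now follow from those for the exact solution. ∎

**Proof of Theorem 3.** In the null case, $w$ is standard Gaussian, and $\psi$ is uniform and independent of $w$. Thus $\mathbb E[\chi\mid w]=0$, so $\chi$ is a uniform sign independent of $(w,v^0)$. It follows that $v$ is standard Gaussian and independent of $w$. Different neurons are independent, and hence $\theta$ is Gaussian.

In the planted case, assume the events in Lemma 6 and the event in Theorem 1(b) with $k=L_0$. The latter involves only blocks after $L_0$, which are Gaussian. All these events hold with high probability.

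Fix any $\delta$-close $\theta'$, and consider the inputs

$$x_r=p+(r/\omega)\,e_1,\qquad r\in[-1,1].$$

They lie within $2/n$ of $x$, and their trajectories depend continuously on $r$.

For $0\le k\le K$, let $(i,i')$ be the indices of stage $k+1$, continuing the alternation when $k=K$. Call a closed interval $I\subset[-1,1]$ *$k$-good* if:

- for every $r\in I$, the bound $\|S_j\|\le800$ holds through the first $k$ stages;
- after $k$ stages, $|S^i|\le1$ and $|S^{i'}|\le2$ for every $r\in I$;
- after $k$ stages, $S^i$ equals $-1$ at one endpoint of $I$ and $1$ at the other.

The interval $[-1,1]$ is $0$-good. Let $I$ be $k$-good with $k<K$, and choose an interior point $r_0$ at which $S^i=0$. By Lemma 6, after the next stage we have $S^{i'}>1$ at $r_0$ and $S^{i'}<-1$ at both endpoints. We also have $|S^i|\le2$ throughout $I$.

By continuity, each side of $r_0$ contains an interval on which $S^{i'}$ runs between $-1$ and $1$ without leaving $[-1,1]$. The read and write indices now exchange roles, so these two disjoint intervals are $(k+1)$-good.

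There are consequently $2^K$ disjoint $K$-good intervals, and one has length at most $2^{1-K}$. Its endpoints give two inputs at distance at most $2^{1-K}/\omega$. After $L_0$ blocks, their images are at distance at least $2/\omega$. By Theorem 1(b), the remaining blocks reduce this distance by a factor of at most $e^{\Gamma^{9/10}}$. This proves the lower bound. ∎

## C Barrier to efficient certification

**Proof of Theorem 2.** Use the construction with $\kappa=b\varepsilon/32$. For large $m$, the ball of radius $2/n$ around $x$ lies in $A$. Moreover, $\omega^8=n^{16}\le\Gamma^{\varepsilon/2}$, so Eq. (5) gives

$$K\log2-\Gamma^{9/10}\ge c\,\Gamma^{1-\varepsilon/2}-\Gamma^{9/10}>\Gamma^{1-\varepsilon}. \tag{12}$$

Consider the following CLWE distinguisher. It constructs $\theta$ from at most $m^2$ samples and runs the trainer and the certifier. It accepts if $\theta'$ is $\delta$-close to $\theta$ and $U\le\exp(\Gamma^{1-\varepsilon})$. Since $m$ is polynomial in $n$, it runs in polynomial time.

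In the planted case, Theorem 3 and Eq. (12) show that, with high probability, every $\delta$-close network has Lipschitz constant greater than $\exp(\Gamma^{1-\varepsilon})$ on $A$. The certifier never underestimates, so the acceptance probability is $o(1)$.

In the null case, $\theta$ is Gaussian, so the acceptance probability is exactly the probability in Theorem 2. By Assumption 1, it too is $o(1)$. ∎

**Proof of Corollary 1.** It suffices to treat $\varepsilon<1/10$. Apply Theorem 2 with $\varepsilon/2$ and Theorem 1(b) with $k=0$. With high probability,

$$\frac U{\mathrm{Lip}(F_{\theta'})}\ge\exp\big(\Gamma^{1-\varepsilon/2}-\Gamma^{9/10}\big)\ge\exp(\Gamma^{1-\varepsilon}).$$

The lower bound in Theorem 1(b), together with Eq. (3), gives

$$\frac{P(\theta')}{\mathrm{Lip}(F_{\theta'})}\le\exp\big(16\Gamma+\Gamma^{9/10}\big)\le\exp(17\Gamma).\qquad∎$$
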